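# What Does a Model Commit To? Finite Rollouts Erase the Rationale on the Tsallis Loss Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Ie (2026) train reasoning models without rationale annotations, using two $M$-rollout estimators, GARL and PAFT, for the gradient of a Tsallis loss $J_Q$ with commitment $q$. Their theory describes how the success probability rises from its initial value $p_0$. We ask what the model learns about its *rationales* meanwhile. For every $q>0$ and finite $M$, we find that the estimators' $O(1/M)$ bias accumulates until it decides the answer.

Under ambiguous supervision, a fully expressive model is at rest only if its answer is independent of its rationale. Such points are locally attracting in every optimization geometry. For a single correct answer we analyze natural-gradient flow, under which exact gradients teach the model its Bayes posterior over rationales. With $M$ rollouts, only a fraction $\Theta(p_0^{q/M})$ of the log-evidence survives, and we obtain the learned distribution in closed form up to $O(1/M)$. Learning a fixed posterior therefore requires $M\gg q\log(1/p_0)$. At a second, lower threshold, all learning of rationales stops: from any initial model, their distribution moves by at most $4p_0^{q^2/M^2}$ in total variation, and we determine the exact limiting profile. Finally, changing each GARL coefficient by at most a factor of two reduces the rollout requirement to $O(\log\log(1/p_0))$ when the evidence is bounded above.

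## 1 Introduction

A model that samples a rationale and then an answer can improve in two ways. It can choose better rationales, or it can learn to give the right answer after whichever rationale it chose. The loss $J_Q$ sees only the marginal success probability $P$, so neither its minimizers nor its escape times distinguish the two. GARL and PAFT teacher-force the answer after sampled rationales, so both routes are open to them.

The choice between the routes is affected by a detail of the estimators. Both replace the amplification $P^{-q}$ by $\bar w^{-q}$, where $\bar w$ is the average answer likelihood in a pool of $M$ rollouts. Each rationale contributes to its own normalizer, so a good one is amplified slightly less than a bad one. The difference is of order $q/M$, but under natural-gradient flow it recurs each time $P$ grows by a constant factor. The total over a cold-start escape is governed by

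$$\lambda\triangleq\frac qM\log\frac1{p_0}.$$

For the values $q=0.75$, $M=32$, $p_0=10^{-9}$ considered by Lin and Ie, $q/M\approx0.02$ but $\lambda\approx0.49$.

**Contributions.** **(1) Rest points** (Section 3). Among the minimizers of $J_Q$, the mean update keeps only those whose answer ignores the rationale (Theorem 3.1). Natural-gradient flow approaches this set from every initialization (Theorem 3.2). **(2) Two rollout thresholds at cold start** (Section 4). We identify the transition from posterior to prior at $M\asymp q\log(1/p_0)$ (Theorems 4.1 and 4.2). No initial model learns anything about its rationales below $M\asymp q\sqrt{\log(1/p_0)}$, and this threshold is sharp (Theorem 4.3). **(3) A repair** (Section 5). A capped leave-one-out normalizer obeys the same coefficient bound as GARL. It preserves the posterior on the largest range of evidence possible under that bound (Theorem 5.1).

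## 2 Setup and the Mean Update

Fix an input, finite sets $\mathcal Z$ of rationales and $\mathcal Y$ of answers, $q\in(0,1]$ and $M\ge2$. The model is a positive joint distribution $p(z,y)=\pi_zw_{zy}$, with **rationale policy** $\pi$, **answer head** $w$ and marginal $P_y=\sum_zp(z,y)$. For labels drawn from $\alpha$, the loss is $J_Q=-\sum_y\alpha_y\ln_qP_y$, where $\ln_qx=\int_1^xv^{-q}dv$. It is minimized when $P$ equals the escort distribution $\tilde\alpha_y\propto\alpha_y^{1/q}$.

**The estimators.** Given a label $y$, draw $z^{(1)},\dots,z^{(M)}$ independently from $\pi$. Put $w_m=w_{z^{(m)}y}$ and $\bar w=\frac1M\sum_mw_m$. GARL moves the parameters along

$$\frac1M\sum_m\frac{w_m}{\bar w^{\,q}}\,\nabla_\theta\log p(z^{(m)},y).\tag{1}$$

PAFT resamples indices proportionally to $w_m$ and multiplies their average score by $\bar w^{1-q}$.

**Proposition 2.1 (Rationale-dependent amplification).** *Let $S_y$ be the sum of $M-1$ independent copies of $w_{Zy}$, $Z\sim\pi$. Both estimators have mean*

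$$G(\theta)=\sum_{z,y}\alpha_yA_y(w_{zy})\,\nabla_\theta p(z,y),\qquad A_y(x)\triangleq\mathbb E\Big(\frac{x+S_y}{M}\Big)^{-q}.\tag{2}$$

*Proof.* The terms of (1) have equal means, and conditioning the first on $z^{(1)}=z$ gives (2). Given the pool, PAFT has conditional mean (1). ∎

GARL's leave-one-out control variate has mean zero and does not affect (2). The exact direction $-\nabla J_Q$ has the same form, with $P_y^{-q}$ in place of $A_y(w_{zy})$. The difference that matters is that $A_y$ is strictly decreasing.

**Natural-gradient flow.** Call a parameterization **saturated** at $\theta$ if the Jacobian of $\theta\mapsto p$ has rank $|\mathcal Z||\mathcal Y|-1$. Tabular autoregressive softmax models are saturated everywhere. For such models, preconditioning $G$ by the pseudoinverse Fisher matrix gives

$$\frac{d}{dt}\log p(z,y)=\alpha_yA_y(w_{zy})-\bar A,\qquad\bar A=\sum_{z,y}p(z,y)\,\alpha_yA_y(w_{zy})=\mathbb E\,\bar w^{1-q}.\tag{3}$$

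This is also the mean flow of PAFT run as online EM (Cappé and Moulines, 2009), with update $p\leftarrow p+\eta\,\bar w^{1-q}(\delta_{(z,y)}-p)$ for a resampled $z$. Since $\bar A\le1$, solutions stay positive and exist for all $t\geq0$.

The **exact flow** is (3) with $A_y$ replaced by $P_y^{-q}$. Its right side does not depend on $z$, so it conserves every posterior $p(\cdot\mid y)$. This is the familiar tilting property of natural policy gradient (Agarwal et al., 2021). Any change of posterior under (3) is therefore due to the estimator alone.

## 3 Rest Points under Ambiguous Supervision

In this section every $\alpha_y$ is positive, as under symmetric label noise. The constant $\kappa\triangleq\alpha_y\tilde\alpha_y^{-q}$ does not depend on $y$. Every coupling of rationales and answers with marginal $\tilde\alpha$ minimizes $J_Q$, but the estimators accept only the independent couplings.

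**Theorem 3.1 (Rest points ignore the rationale).** *Let $\theta\mapsto p$ be $C^2$ and saturated at $\theta^\circ$.*

1. *$G(\theta^\circ)=0$ if and only if $w_{zy}=\tilde\alpha_y$ for all $z,y$.*
2. *Suppose $G(\theta^\circ)=0$, and let $H(\theta)$ be any $C^1$ positive-definite preconditioner, such as the identity. Every solution of $\dot\theta=HG$ starting sufficiently near $\theta^\circ$ converges exponentially fast to a point with $w_{zy}=\tilde\alpha_y$.*

Under (3), convergence is global. We measure dependence by the largest log odds ratio

$$\Delta\triangleq\max_{z,z',y,y'}\log\frac{w_{zy}\,w_{z'y'}}{w_{z'y}\,w_{zy'}},$$

which the exact flow conserves.

**Theorem 3.2 (Global erasure).** *Along every solution of (3), $w_{zy}\to\tilde\alpha_y$ for all $z,y$. If $\Delta(0)>0$, then $\Delta$ is decreasing and $t^{-1}\log\Delta(t)\to-\kappa q/M$.*

Thus $J_Q$ reaches its exact minimum at every $M$. The bias disappears in the limit because training has made all the weights in a pool equal. Proofs are in Appendix A.

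## 4 Rationale Dynamics from a Cold Start

Now let there be one correct answer $y^*$. Write $w_z=w_{zy^*}$, $P=P_{y^*}$ and $L=\log(1/p_0)$. Let $\rho=p(\cdot\mid y^*)$ and $\beta=p(\cdot\mid y\ne y^*)$ be the rationale distributions given success and failure, so that $\pi=P\rho+(1-P)\beta$. The **evidence** carried by a rationale is

$$\xi_z\triangleq\frac{\rho_z}{\beta_z}=\frac{w_z/(1-w_z)}{P/(1-P)}.$$

Superscripts $0$ and $\infty$ denote initial and limiting values. The **range** of the initial evidence is $R=\max_z\xi^0_z/\min_z\xi^0_z$.

Under (3), $\beta$ is constant and lies within $p_0$ of $\pi^0$ in total variation (TV). Moreover $P\to1$ and $\pi_z\to\pi_z^\infty=\beta_z\xi_z^\infty$ (Appendix B.1). The exact flow has $\pi^\infty=\rho^0$: the model learns to sample the rationales that supported the correct answer.

**The success curve hides the effect.** Our results concern trajectories and do not depend on the clock. If (3) is multiplied by $P(1-P)$, then

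$$\dot P=\bar a\,P^{2-q}(1-P)^2,\qquad R^{-q}\le\bar a\le1.$$

With $\bar a=1$ this is the sigmoid dynamics of Lin and Ie, so their escape rates hold up to constants at fixed $R$. At $q=1$ we have $\bar a=1$ identically, and the success curve is the same for every $M$. The learned rationales are not.

**Theorem 4.1 (Evidence decays as a power of $p_0$).** *Let $K=(R^8-1)/2$. Whenever $\xi_z^0\ne\xi_{z'}^0$,*

$$e^{-K}p_0^{q/M}\le\frac{\log(\xi_z^\infty/\xi_{z'}^\infty)}{\log(\xi_z^0/\xi_{z'}^0)}\le e^{K}p_0^{q/M}.$$

*Fix $\beta$ and $\rho^0\ne\beta$, and let $(p_0,q,M)$ vary. Then $\pi^\infty\to\rho^0$ if and only if $\lambda\to0$, and $\pi^\infty\to\beta$ if and only if $\lambda\to\infty$.*

The transition between these limits has a closed form.

**Theorem 4.2 (The learned rationale distribution).** *Let $\tau>0$ be the unique solution of*

$$\sum_z\beta_z\log(1+\tau\xi_z^0)=\frac qM\log\frac1{p_0},\qquad\text{and set}\qquad\hat\pi_z\propto\frac{\rho_z^0}{1+\tau\xi_z^0}.$$

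*Then $\max_z|\log(\pi_z^\infty/\hat\pi_z)|\le C_R/M$, where $C_R$ depends only on $R$. In particular, the error is uniform in $p_0$, $q$ and $|\mathcal Z|$.*

The posterior is flattened from the top: rationales with evidence well above $1/\tau$ all receive the same credit. For example, let good rationales have $\beta$-mass 5% and 100 times the success odds of the rest. Exact gradients raise their share to 84%. In the large-$M$ limit with $\lambda=0.49$, their share is 16%.

**Can stronger evidence compensate?** The constants above depend on $R$, so a head that separates good from bad rationales by many orders of magnitude might seem safe. This helps only down to a second threshold.

**Theorem 4.3 (A universal square-root barrier).**

1. *For every initial model, $\mathrm{TV}(\pi^\infty,\pi^0)\le4\,p_0^{q^2/M^2}$.*
2. *Fix $q$, and let $M\to\infty$ with $q^2L/M^2\to\mu\in(0,\infty)$. Take the supremum over all finite models with initial success probability $p_0$. Then*
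$$\sup\mathrm{TV}(\pi^\infty,\pi^0)\to\epsilon_\mu,\qquad\text{where }\epsilon_\mu\in(0,1)\text{ solves }(1-\epsilon_\mu)\log\frac1{\epsilon_\mu}=\mu.$$

Since $\epsilon_\mu\sim e^{-\mu}$ for large $\mu$, the exponent in part 1 is asymptotically sharp. When $M\ll q\sqrt L$, every model reaches accuracy one with essentially the rationale policy it started with.

The proof has two stages (Appendix B.4). Suppose bad rationales have mass $\epsilon$. With probability about $\epsilon^M$ a pool contains nothing else, and the normalizer then amplifies them however small their weights are. These rare pools quickly cut any log-evidence gap to about $(M/q)\log(1/\epsilon)$. Ordinary pools then close the gap at rate $q/(M(1-\epsilon))$ per unit of $\log P$.

## 5 A Gradient Estimator that Keeps the Posterior

Removing a rollout from its own normalizer removes the cause of erasure, but makes the coefficients unbounded. GARL's coefficients are at most $M^qw_m^{1-q}$, and we keep that bound. With $\bar w_{\neg m}=\frac1{M-1}\sum_{j\ne m}w_j$, replace $w_m/\bar w^{\,q}$ in (1) by

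$$c_m=\frac{w_m}{\max\{\bar w_{\neg m},\;w_m/M\}^{q}}.\tag{4}$$

This uses the same rollouts and permits the same control variate.

**Theorem 5.1 (Capped leave-one-out amplification).** *In the setting of Section 4, rule (4) and its natural-gradient flow satisfy the following.*

1. *Each $c_m$ is within a factor $2^q$ of GARL's coefficient, and $c_m\le M^qw_m^{1-q}$.*
2. *If $R\le M$, the mean update equals $\mathbb E[\bar w_{\neg1}^{-q}]\,\nabla_\theta P$, with amplification at least $P^{-q}$. Moreover $\pi^\infty=\rho^0$ for every $p_0$.*
3. *For arbitrary $R$, if $U\triangleq\max_z\xi_z^0\le M$, then*
$$\mathrm{TV}(\pi^\infty,\rho^0)\le2M^2(1-1/U)^{M-2}\log(1/p_0).$$
4. *The range in part 2 is optimal. Consider any rule with $0\le c_m\le M^qw_m^{1-q}$ that returns $w^{1-q}$ when all weights equal $w$. For every $R>M$, it fails to conserve the posterior on some model of range $R$.*

For fixed $U$ and fixed accuracy, part 3 needs $O(\log\log(1/p_0))$ rollouts. By Theorem 4.1 and its proof, GARL and PAFT need $\Omega(q\log(1/p_0))$ for small error, even on one fixed pair $\rho^0\neq\beta$. Appendix C contains the proof.

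## 6 Related Work

Lin and Ie (2026) expand the bias of GARL and PAFT at fixed parameters and analyze dynamics with exact gradients. We follow the biased dynamics to their limit. For binary rewards, finite-group normalization only rescales $\nabla P$ (Davis and Recht, 2025; Tajwar et al., 2026), so the present effect depends on soft weights and a trainable head. The cost of a single importance-sampling estimate is governed by the divergence between posterior and proposal (Chatterjee and Diaconis, 2018). Theorem 4.1 holds that divergence bounded and still finds a requirement that grows with $\log(1/p_0)$.

At $q=1$, estimator (1) appears in Tang and Salakhutdinov (2013). The closest precursor of Section 3 is Raiko et al. (2015), who show that the one-sample objective never prefers stochastic hidden units. It is also well known that variational bounds can favor ignoring a latent variable (Chen et al., 2017). Our local Lyapunov function is a $q$-analogue of the multi-sample bound of Burda et al. (2016). GARL updates $\pi$ differently from the gradient of that bound, and a preference among its optima says nothing about Section 4, where every rationale policy is compatible with zero loss.

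McNamara et al. (2024) describe how self-normalization can concentrate a learned proposal. Ferbach et al. (2024) study repeated finite-pool selection with a fixed reward, which moves mass toward high reward. Here the reward is trained along with the policy and flattens. Kwiatkowski et al. (2026) observe rationales collapsing in length under likelihood rewards; we do not claim that our mechanism explains those experiments.

Leave-one-out normalization is due to Skare et al. (2003) in importance resampling, and weight truncation is studied by Ionides (2008). Rule (4) combines these ideas; the guarantees over a whole training run are new. The quantity $\Delta$ is the projective diameter of Birkhoff (1957).

## 7 Conclusion

With finitely many rollouts, commitment has a cost that the loss does not show. Under natural-gradient flow, the posterior over rationales is lost at $M\asymp q\log(1/p_0)$ for fixed evidence, and all change in the rationale policy is lost below $M\asymp q\sqrt{\log(1/p_0)}$. The cause is the presence of each rollout in its own normalizer, which can be largely removed at the same rollout cost and coefficient bound. Appendix D discusses limitations.

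## A Proofs for Section 3: Rest Points

We use the following fact here and in Appendix B. A maximum of finitely many $C^1$ functions is locally Lipschitz, and at almost every time its derivative equals that of any function attaining it.

### A.1 Proof of Theorem 3.1: Rest points ignore the rationale

*Part 1.* By saturation, $G=0$ exactly when $\alpha_yA_y(w_{zy})$ is constant in $(z,y)$. Since $A_y$ is strictly decreasing, this forces $w_{zy}=P_y$ for all $z$. Then $A_y(w_{zy})=P_y^{-q}$, and constancy in $y$ gives $P=\tilde\alpha$. Conversely, at such a point all the coefficients equal $\kappa$.

*Part 2.* Write $\bar w_y$ for the pool mean with label $y$, and set

$$V(\pi,w)=\sum_y\alpha_y\big(\ln_q\tilde\alpha_y-\mathbb E\ln_q\bar w_y\big),\qquad\delta=\max_{z,y}|w_{zy}-\tilde\alpha_y|.$$

Differentials are taken along the probability simplices, and constants are uniform near $\theta^\circ$.

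We have $\partial V/\partial w_{zy}=-\alpha_y\pi_zA_y(w_{zy})$, which equals $-\kappa\pi_z$ when $\delta=0$. So $V$ and $d_wV$ vanish at $\delta=0$ for every $\pi$. The second derivative in a head direction $v$, with pool means $\bar v_y$, is

$$q\sum_y\alpha_y\mathbb E\big[\bar w_y^{-q-1}\bar v_y^2\big]\ge\frac qM\sum_{z,y}\alpha_y\pi_zv_{zy}^2.$$

Hence $V\asymp\delta^2$, $\|d_wV\|\asymp\delta$ and $d_\pi V=O(\delta^2)$. Saturation gives $\|\nabla_\theta V\|\asymp\delta$.

Expanding $dp(z,y)=\pi_z\,dw_{zy}+w_{zy}\,d\pi_z$ shows that $G$ is the pullback of

$$-d_wV+\sum_zb_z\,d\pi_z,\qquad b_z=\sum_y\alpha_yw_{zy}A_y(w_{zy}).$$

For $|x-\tilde\alpha_y|\le\delta$ we have $\alpha_y(xA_y(x))'=\kappa(1-q/M)+O(\delta)$. The leading term does not depend on $y$, and $\sum_y(w_{zy}-w_{z'y})=0$, so $b_z-b_{z'}=O(\delta^2)$. Since $\sum_zd\pi_z=0$, it follows that $G=-\nabla_\theta V+O(\delta^2)$.

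In a small neighborhood, therefore, $\dot V\le-cV$ and $\|\dot\theta\|\le C\sqrt V$. While the path stays there, its length is $O(\sqrt{V(0)})$. A path starting close enough to $\theta^\circ$ thus never leaves, and it converges exponentially to a point with $V=0$. ∎

### A.2 Proof of Theorem 3.2: Global erasure

For a pair $z,z'$ put $d_y=\log(w_{zy}/w_{z'y})$. Both rows sum to one, so $\min_yd_y\le0\le\max_yd_y$ and $|d_y|\le\Delta$. At a quadruple attaining $\Delta$ we have $\Delta=d_y-d_{y'}$ with $d_y\ge0\ge d_{y'}$. Odds ratios of $w$ and of $p$ coincide, so (3) and the mean value theorem in $\log x$ give

$$\dot\Delta=-k_y|d_y|-k_{y'}|d_{y'}|,\qquad k_y=\frac qM\,\alpha_y\,x_y\,\mathbb E\Big(\frac{x_y+S_y}M\Big)^{-q-1},\tag{5}$$

for some $x_y$ between $w_{zy}$ and $w_{z'y}$. The pool mean is at most $\max_zw_{zy}\le\min\{1,e^\Delta x_y\}$, so $k_y\ge\frac qM\alpha_ye^{-\Delta}$. Thus $\Delta$ decreases to zero.

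For the marginal, put $\chi_y=\log(P_y/\tilde\alpha_y)$. Every $w_{zy}$ is within a factor $e^\Delta$ of $P_y$, so

$$\dot\chi_y=\kappa e^{-q(\chi_y+\eta_y)}-\bar A\qquad\text{with }|\eta_y|\le\Delta.$$

Let $W=\max\chi-\min\chi$, and note that $\min\chi\le0\le\max\chi$. Whenever $W\ge\epsilon$ and $\Delta\le\epsilon/4$,

$$\dot W\le-\kappa e^{-q\epsilon/4}(1-e^{-q\epsilon/2}).$$

Hence $\limsup W\le\epsilon$ for every $\epsilon>0$, and $w_{zy}\to\tilde\alpha_y$.

The coefficients in (5) therefore tend to $\kappa q/M$. They are bounded on finite time intervals, so a positive $\Delta$ stays positive. Integrating $\dot\Delta/\Delta\to-\kappa q/M$ completes the proof. ∎

## B Proofs for Section 4: Rationale Dynamics

### B.1 Reduced dynamics

Define

$$r_z=\frac{w_z}P=\frac{\xi_z}{1-P+P\xi_z},\qquad a(r)=\mathbb E\Big(\frac{r+S}M\Big)^{-q},\qquad\bar a=\sum_z\rho_za(r_z).$$

Here $S$ is the sum of $M-1$ independent copies of $r_Z$, $Z\sim\pi$, each of mean one. Note that $r_z$ lies between $1$ and $\xi_z$, and that $\rho_z=\pi_zr_z$. If $\bar r$ is the mean of $M$ such copies, symmetry and Jensen's inequality give $\bar a=\mathbb E\,\bar r^{1-q}\le1$, with equality at $q=1$.

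In (3), all entries with $y\ne y^*$ decay at the same rate, so $\beta$ is constant. The clock $s=\log\frac P{1-P}$ satisfies $\dot s=\sum_z\rho_zA_{y^*}(w_z)=P^{-q}\bar a$. Since $A_{y^*}(w_z)\ge1$, we have $s\to\infty$ and $P\to1$. In this clock,

$$\frac{d\log\xi_z}{ds}=\frac{a(r_z)}{\bar a}-1,\qquad\frac{d\log P}{ds}=1-P.\tag{6}$$

Let $d_{zz'}=\log(\xi_z/\xi_{z'})$. Its derivative is $(a(r_z)-a(r_{z'}))/\bar a$. Because $a$ is nonincreasing and locally Lipschitz, $d_{zz'}$ keeps its sign and $|d_{zz'}|$ is nonincreasing. Together with $\sum_z\beta_z\xi_z=1$, this shows that $\xi$ converges.

The spread $D=\max_{z,z'}d_{zz'}$ is attained by a fixed pair and is at most $\log R$. All $\xi_z$ and $r_z$ lie in $[e^{-D},e^D]$, so $\bar a\ge R^{-q}$.

We also use the clock $u=\frac qM\log(P/p_0)\in[0,\lambda)$. With $r(x)=x/(1-P+Px)$, differentiating $a(r(x))$ gives

$$\frac{d}{du}d_{zz'}=-\int_{\xi_{z'}}^{\xi_z}h(x)\,dx,\qquad h(x)=\frac{\mathbb E\big[((r(x)+S)/M)^{-q-1}\big]}{\bar a\,(1-P+Px)^2}.\tag{7}$$

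### B.2 Proof of Theorem 4.1: Evidence decays as a power of $p_0$

Write $xh(x)$ as the product of $r(x)^2/x$, the expectation in (7), and $1/\bar a$. On the interval of integration, their logarithms have absolute values at most $D$, $2D$ and $D$. Hence, for every nonzero $d_{zz'}$,

$$\frac{d}{du}\log|d_{zz'}|=-k_{zz'},\qquad e^{-4D}\le k_{zz'}\le e^{4D}.\tag{8}$$

In particular $dD/du\le-De^{-4D}$. Changing variables, for every continuous $f\ge0$,

$$\int_0^\lambda D\,f(D)\,du\le\int_0^{\log R}f(x)e^{4x}\,dx.\tag{9}$$

Since $|k_{zz'}-1|\le4De^{4D}$, (9) gives $\int_0^\lambda|k_{zz'}-1|\,du\le(R^8-1)/2$. Integrating (8) and using $e^{-\lambda}=p_0^{q/M}$ proves the displayed bounds.

Equation (8) also gives $e^{-R^4\lambda}\le d^\infty_{zz'}/d^0_{zz'}\le e^{-\lambda/R^4}$, from which both equivalences follow. ∎

### B.3 Proof of Theorem 4.2: The learned rationale distribution

All constants in this proof depend only on $R$.

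*Approximate equation.* The variable $X=(r(x)+S)/M$ lies in $[1/R,R]$, with $|\mathbb EX-1|\le R/M$ and $\mathbb E(X-1)^2\le R^2/M$. Taylor's theorem gives $\mathbb EX^{-\sigma}=1+O(1/M)$ uniformly for $\sigma\in[0,2]$. In particular $\bar a=1+O(1/M)$. The denominator in (7) is bounded below, so $h=1+O(1/M+P)$. Since $|\xi_z-\xi_{z'}|\le RD$,

$$\frac d{du}d_{zz'}=-(\xi_z-\xi_{z'})+O\big((1/M+P)D\big).\tag{10}$$

*Solution without the error term.* Define $\tau(u)$ by $\sum_z\beta_z\log(1+\tau\xi_z^0)=u$. The left side increases from $0$ to $\infty$, so $\tau(u)$ is unique. Put

$$f_z=\frac{\xi_z^0}{1+\tau\xi_z^0},\qquad\hat\xi_z=\frac{f_z}{\sum_{z'}\beta_{z'}f_{z'}}.$$

Then $d\log f_z/d\tau=-f_z$ and $du/d\tau=\sum_z\beta_zf_z$. Consequently

$$\frac d{du}\log\frac{\hat\xi_z}{\hat\xi_{z'}}=-(\hat\xi_z-\hat\xi_{z'}),\qquad\hat\xi(0)=\xi^0,\qquad\beta_z\hat\xi_z(\lambda)=\hat\pi_z.$$

*Comparison.* Let $W$ be the maximum minus the minimum of $\log(\xi_z/\hat\xi_z)$, attained at $z$ and $z'$ respectively. Both vectors have $\beta$-mean one, so $\xi_z\ge\hat\xi_z$ and $\xi_{z'}\le\hat\xi_{z'}$. For almost every $u$, (10) gives

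$$\frac{dW}{du}\le-(\xi_z-\hat\xi_z)+(\xi_{z'}-\hat\xi_{z'})+C(1/M+P)D\le C(1/M+P)D.$$

By (9), $\int D\,du\le R^4/4$. Also $\int PD\,du\le(q/M)\log R$. Hence $W\le C_R/M$ throughout. Each $|\log(\xi_z/\hat\xi_z)|$ is at most $W$, which proves the theorem. ∎

### B.4 Proof of Theorem 4.3: A universal square-root barrier

Let $F_z=\beta\{z':\xi_{z'}\le\xi_z\}$. It is constant in time because the ordering is preserved, and it satisfies $\beta\{z:F_z\le x\}\le x$.

**Lemma B.1 (Rare pools bound the gap).** *Suppose $Me^{1/q}p_0\le0.1$. At $s=s^0+1/q$ we have $P\le e^{1/q}p_0$ and $\xi_z^q\ge F_z^M/2$ for every $z$.*

*Proof.* The bound on $P$ follows from (6), so $(1-P)^M\ge0.9$ up to this time. Since $\pi\ge(1-P)\beta$, with probability at least $((1-P)F_z)^{M-1}$ all other rollouts have $r\le r_z$. The pool mean is then at most $r_z\le\xi_z/(1-P)$. Thus $a(r_z)\ge0.9F_z^M\xi_z^{-q}$. As $\bar a\le1$, (6) gives

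$$\frac{d\xi_z^q}{ds}\ge q\,(0.9F_z^M-\xi_z^q).$$

Integrate for time $1/q$ and use $0.9(1-e^{-1})>1/2$. ∎

**Lemma B.2 (Ordinary pools close the gap).** *At any time, $1-\xi_z^\infty\le P^{q/M}/\xi_z$.*

*Proof.* By convexity, $a(r)\ge(1+(r-1)/M)^{-q}\ge1+\frac qM(1-r)$. When $\xi_z\le1$, we also have $1-r_z\ge(1-P)(1-\xi_z)$. Then (6) and $\bar a\le1$ give $d\log\xi_z/du\ge1-\xi_z$. Equivalently, $v=1/\xi_z$ satisfies $dv/du\le-(v-1)$ whenever $v\ge1$. So $(v-1)_+P^{q/M}$ is nonincreasing. Finally, $1-\xi_z^\infty\le(v^\infty-1)_+$. ∎

**Part 1.** Here put $\mu=q^2L/M^2$. The claim is trivial for $\mu\le1$. Otherwise $L\ge M^2/q^2\geq 4/q$, so

$$Me^{1/q}p_0\le Me^{-3M^2/4}\le2e^{-3}<0.1.$$

The two lemmas give

$$1-\xi_z^\infty\le(e^{1/q}p_0)^{q/M}\,2^{1/q}F_z^{-M/q}=\Big(\frac{ce^{-\mu}}{F_z}\Big)^{M/q},\qquad c=e^{q/M^2}2^{1/M}<1.9.$$

Under $\beta$, $F_z$ stochastically dominates a uniform variable. Since $M/q\ge2$,

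$$\mathrm{TV}(\pi^\infty,\beta)=\sum_z\beta_z(1-\xi_z^\infty)_+\le\int_0^\infty\min\{1,(ce^{-\mu}/x)^2\}\,dx=2ce^{-\mu}.$$

Adding $\mathrm{TV}(\beta,\pi^0)\le p_0\le e^{-4\mu}\le0.05e^{-\mu}$ proves part 1.

**Part 2, upper bound.** The function $\psi(\epsilon)=(1-\epsilon)\log(1/\epsilon)$ decreases from $\infty$ to $0$ on $(0,1)$. Fix $\epsilon\in(\epsilon_\mu,1)$ and any $z$ with $F_z\ge\epsilon$. All estimates below are uniform in the model and in $z$.

We first sharpen the drift when $P\le1/M$ and $\xi_z\le1/(2M^2)$. In that case $r_z\le M^{-2}$, and $\gamma=\pi\{r>r_z\}$ satisfies

$$0<\gamma\le\gamma_0\triangleq1-(1-1/M)\epsilon.$$

The function $r\mapsto ra(r)$ is increasing and concave, because $r(r+S)^{-q}$ is. Applying Jensen's inequality on $\{r>r_z\}$, where the conditional mean of $r$ is at most $1/\gamma$, gives

$$\bar a=\mathbb E_\pi[r\,a(r)]\le r_za(r_z)+a(1/\gamma)\le r_za(r_z)+a(1/\gamma_0).$$

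For $X=r+S$, the variables $X$ and $X^{-q-1}$ are negatively correlated, so $\mathbb EX^{-q}\le\mathbb EX\,\mathbb EX^{-q-1}$. This says that $-a'(r)/a(r)\ge q/(r+M-1)$. Integrating from $r_z$ to $1/\gamma_0$,

$$\frac{\bar a}{a(r_z)}\le M^{-2}+\Big(\frac{M-1+M^{-2}}{M-1+1/\gamma_0}\Big)^q=1-\frac q{M(1-\epsilon)}+O(M^{-2}).$$

By (6), $\log\xi_z$ therefore grows at rate at least $(1-o(1))\,q/(M(1-\epsilon))$ in this region.

For large $M$, Lemma B.1 applies and gives $\log\xi_z\ge-\frac Mq\log\frac1\epsilon-O(1)$ at $s^0+1/q$. Choose $c>0$ with $\psi(\epsilon)<(1-c)\mu$. Up to $s=s^0+(1-c)L$ we have $P\le p_0^c\le1/M$. So $\xi_z\ge1/(2M^2)$ at some time with

$$s-s^0\le(1+o(1))\frac{M^2}{q^2}\psi(\epsilon)<(1-c)L.$$

Lemma B.2 at that time gives $1-\xi_z^\infty\le2M^2p_0^{cq/M}\to0$. The remaining rationales have $\beta$-mass at most $\epsilon$. Hence $\limsup\,\sup\mathrm{TV}(\pi^\infty,\pi^0)\le\epsilon$.

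**Part 2, lower bound.** Fix $\epsilon\in(0,\epsilon_\mu)$, and choose $\eta\in(0,1-\epsilon)$ with

$$(1-\eta)(1-\epsilon-\eta)\log(1/\epsilon)>\mu.$$

Any choice of $p_0$, $\beta$ and $\rho^0$ defines a model. Take two rationales, with $\beta_1=\epsilon$ and with $D=\log(\xi_2/\xi_1)$ initially equal to

$$D^0=(1-\eta)\frac Mq\log\frac1\epsilon.$$

At all times $\pi_1\le\epsilon$ and $\zeta\triangleq w_1/w_2\in[e^{-D^0},1]$. Let $N\sim\mathrm{Bin}(M-1,\pi_2)$ and $T=N+(M-1-N)\zeta$. Since $\bar a\ge a(r_2)$,

$$-\frac{dD}{ds}\le\frac{\mathbb E(\zeta+T)^{-q}}{\mathbb E(1+T)^{-q}}-1.\tag{11}$$

Put $n=(1-\epsilon-\eta)M$ and split the numerator into three events.

- On $N\ge n$, we have $(\zeta+T)^{-q}\le(1+q/n)(1+T)^{-q}$.
- On $1\le N<n$, the integrand is at most one. The event has probability $e^{-\Omega(M)}$ by Hoeffding's inequality.
- The event $N=0$ contributes at most $\epsilon^{M-1}e^{qD^0}=\epsilon^{\eta M-1}$.

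The denominator is at least $1/M$, so $-dD/ds\le q/n+Me^{-\Omega(M)}$ at all times.

For late times, the right side of (11) is also at most

$$\zeta^{-q}-1\le1/w_1-1=e^{-s}/\xi_1\le e^{D^0-s}.$$

Thus $D$ loses at most $1$ over $s\ge D^0$. Since $s^0\ge-L$,

$$D^\infty\ge D^0-(L+D^0)\Big(\frac qn+Me^{-\Omega(M)}\Big)-1=\frac Mq\Big[(1-\eta)\log\frac1\epsilon-\frac\mu{1-\epsilon-\eta}+o(1)\Big]\to\infty.$$

So $\pi_1^\infty\to0$ while $\pi_1^0\to\epsilon$. Letting $\epsilon$ approach $\epsilon_\mu$ in both bounds completes the proof. ∎

## C Proofs for Section 5: The Capped Estimator

*Part 1.* We have $\bar w=w_m/M+\frac{M-1}M\bar w_{\neg m}$. So the maximum in (4) lies between $\bar w/2$ and $2\bar w$, and it is at least $w_m/M$.

*Reduced dynamics.* Proposition 2.1 and equation (6) hold for the new rule with

$$a(r)=\mathbb E\max\{S/(M-1),\,r/M\}^{-q}.$$

This function is nonincreasing and locally Lipschitz. The amplification is at least one and $\bar A\le M^q$. As in Appendix B.1, the flow exists for all time, $P\to1$, the ordering is preserved, the spread is nonincreasing, and $\xi$ converges. Also $\max_z\xi_z$ is nonincreasing, because $a(\max_zr_z)\le\bar a$.

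*Part 2.* At all times $\max w/\min w\le\max\xi/\min\xi\le M$. So the maximum in (4) always equals $\bar w_{\neg m}$, which is independent of $z^{(m)}$. This gives the stated mean, and $\mathbb E\bar w_{\neg1}^{-q}\ge P^{-q}$ by Jensen's inequality. Since $a(r_z)$ does not depend on $z$, (6) shows that $\xi$ is constant.

*Part 3.* Let $r^*=\max_zr_z\le\min\{U,1/P\}$ and $\mathcal E=\{S/(M-1)<r^*/M\}$. Outside $\mathcal E$ the normalizer does not depend on $z$. Hence $a(r_z)=a_0+b_z$, where $a_0$ does not depend on $z$ and

$$0\le b_z\le M^qr_z^{-q}\Pr(\mathcal E).$$

By Jensen's inequality,

$$\bar b\triangleq\sum_z\rho_zb_z\le M^q\Pr(\mathcal E)\,\mathbb E_\pi r^{1-q}\le M\Pr(\mathcal E),\qquad\bar a\ge a(r^*)\ge(1+r^*/M)^{-q}\ge\tfrac12.$$

Equation (6) reads $d\rho_z/ds=\rho_z(b_z-\bar b)/\bar a$. So $\rho$ moves at TV speed at most $\bar b/\bar a\le2M\Pr(\mathcal E)$.

Write $S/r^*=\sum_{i=1}^{M-1}Y_i$, with independent $Y_i\in[0,1]$ of mean $1/r^*$. On $\mathcal E$, we have $\prod_i(1-Y_i)\ge1-\sum_iY_i>1/M$. Markov's inequality gives

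$$\Pr(\mathcal E)\le M(1-1/r^*)^{M-1}\le M(1-P)(1-1/U)^{M-2}.$$

Integrating the speed, with $\int(1-P)\,ds=L$, proves the bound.

*Part 4.* Take two rationales whose success odds have ratio $R$, with weights small enough that $w_2>Mw_1$. The mean update has the form $\sum_zB_z\nabla_\theta p(z,y^*)$, where

$$B_z=\frac1{Mw_z}\sum_m\mathbb E[c_m\mid z^{(m)}=z].$$

The hypotheses give $B_2\le M^qw_2^{-q}<w_1^{-q}$ and $B_1\ge\pi_1^{M-1}w_1^{-q}$. For $\pi_1$ close to one, $\frac d{dt}\log(\rho_2/\rho_1)=B_2-B_1<0$. ∎

## D Limitations and future directions

**Limitations.** We analyze mean flows for one input and report no experiments. The model is fully expressive, so its head can learn the answer after any rationale. A model that cannot compute the answer without reasoning lies outside this assumption.

Theorem 3.1 covers every geometry, but its convergence statement is local. The global and cold-start results use natural gradients. Euclidean flow generally changes the posterior even with exact gradients, and we do not claim the same thresholds for it or for Adam. The constants in Theorems 4.1 and 4.2 grow rapidly with $R$, so the numerical example illustrates the limiting law and is not a guarantee at $M=32$. Theorem 5.1 concerns a single correct answer.

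**Beyond full expressivity.** In a network with shared parameters, the pressure to equalize weights competes with the computational value of a good rationale. Their balance is open. A direct empirical test would match runs on success probability, vary $M$, and score the trained rationales under the frozen initial answer head.
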